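\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Proposition]{proposition}
\declaretheorem[name=Definition]{definition}
\declaretheorem[name=Assumption]{assumption}
\declaretheorem[name=Remark,style=definition]{remark}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\beps}{\bar{\epsilon}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hf}{\hat{f}}
\newcommand{\hv}{\hat{v}}
\newcommand{\hpi}{\hat{\pi}}
\newcommand{\hrho}{\hat{\rho}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
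\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\Reg}{\mathsf{Reg}_{\gamma}}
\newcommand{\bReg}{\overline{\mathsf{Reg}}_{\gamma}}
\newcommand{\dec}{\mathsf{dec}^{\gamma}}
\newcommand{\Est}{\mathsf{Est}}

\title{Short Proofs of Tight Bounds for $\gamma$-Regret\\ via the Decision-Estimation Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{GR} showed that the $\gamma$-regret of a structured bandit problem is characterized by the $\gamma$-DEC, a variant of the constrained Decision-Estimation Coefficient. We give short, self-contained proofs of both directions. For the lower bound, we use one stopping time instead of a family of stopped algorithms, and one convex combination instead of a case analysis. For the upper bound, we give an algorithm that steadily lowers a single scalar target. It has no epochs and no confidence sets, and its analysis comes down to exchanging two sums. Both bounds improve in the process. The lower bound has a smaller error term, and the factor $\log T$ in the upper bound becomes $\sqrt{\log T}$, under a weaker assumption on the estimation oracle.
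\end{abstract}

\section{Introduction}\label{sec:intro}

We consider structured bandits with an approximate benchmark. A learner chooses actions $\pi_1,\dots,\pi_T$ from a set $\Pi$ and sees noisy values of an unknown function $f^*:\Pi\to[0,1]$, which belongs to a known class. For $\gamma\in(0,1]$, the learner's \emph{$\gamma$-regret} \citep{KKL,SG} is
\[
\Reg(T):=\sum_{t=1}^T\Big(\gamma\max_{\pi\in\Pi}f^*(\pi)-f^*(\pi_t)\Big).
\]
This is the natural measure of performance when only a $\gamma$-fraction of the optimum is within reach, as happens in submodular maximization.

For $\gamma=1$, the best achievable regret is governed by the Decision-Estimation Coefficient (DEC) of \citet{FKQR} and its constrained form \citep{FGH}. The case $\gamma<1$ is more delicate. The $\gamma$-regret differs from the ordinary regret by a term linear in $T$, so an argument that loses a constant factor in the latter may say nothing about the former. \citet{GR} overcame this difficulty. Their main result is a pair of nearly matching bounds in terms of the $\gamma$-DEC, denoted $\dec_\eps$: every algorithm suffers $\gamma$-regret about $T\dec_\eps$ for $\eps\approx 1/\sqrt T$ (their Theorem~1), and, under regularity and continuity assumptions, some algorithm nearly attains this rate (their Theorem~3).

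Both proofs take some work. The lower bound passes through six claims about a family of stopped algorithms. The upper bound uses confidence sets to cut time into epochs, and then solves an extremal problem over all possible sequences of epoch lengths.

We give simpler proofs of both halves. Theorem~\ref{thm:lb} implies the lower bound of \citet{GR}, with its constants. Its proof applies the DEC to a conditional average of the learner's actions, so that a single stopping time suffices. Theorem~\ref{thm:ub} improves on their upper bound by means of a different and shorter algorithm. Beyond elementary inequalities, the two proofs rely only on Pinsker's inequality and the chain rule for relative entropy.

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and states the results. Sections~\ref{sec:lbover} and~\ref{sec:ubover} explain the ideas. Section~\ref{sec:rw} discusses earlier work and separates what we borrow from what is new. The complete proofs are in Sections~\ref{sec:lb} and~\ref{sec:ub}.

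\section{Preliminaries and Theorem Statements}\label{sec:prelim}

\subsection{Structured Bandits and the $\gamma$-DEC}

A model $M$ assigns to each action $\pi$ a reward distribution with mean $f_M(\pi)\in[0,1]$. We write $\pi_M$ for a maximizer of $f_M$, and $v_M:=f_M(\pi_M)$. As in \citet{GR}, maximizers are assumed to exist, and all maps are taken to be measurable. The true model $M^*$ lies in a known class $\cM$. In round $t$, an algorithm picks a distribution $p_t$ as a function of the history, draws $\pi_t\sim p_t$, and observes a reward $r_t\sim M^*(\pi_t)$. The law of the interaction under a model $M$ is $\PP^M$. We abbreviate $p(h):=\EE_{\pi\sim p}h(\pi)$, and $\delta_\pi$ is the point mass at $\pi$.

\begin{definition}[$\gamma$-DEC]
For a reference model $\hM$ and a distribution $p$ on $\Pi$, let $\cB_{p,\eps}(\hM)$ be the set of $M\in\cM\cup\{\hM\}$ with $p\big((f_M-f_{\hM})^2\big)\le\eps^2$. Set
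\[
\dec_\eps(\cM,\hM):=\inf_p\ \sup_{M\in\cB_{p,\eps}(\hM)}\big(\gamma v_M-p(f_M)\big),
\qquad
\dec_\eps(\cM):=\sup_{\hM}\dec_\eps(\cM,\hM).
\]
\end{definition}

The reference model need not lie in $\cM$, but like every model it has means in $[0,1]$.\footnote{The proof in \citet{GR} also uses this convention. Some restriction is needed: for $\gamma<1$, constant references with mean tending to $-\infty$ would make the coefficient infinite for every class.}

We use one standard fact, which combines Pinsker's inequality with the chain rule \citep[see][Chapters~14--15]{LS}. Run the same algorithm in two environments in which $r_t$, given the history and $\pi_t$, is $N(\mu_t,1)$ and $N(\mu_t',1)$ respectively. The means may depend on the history and on $\pi_t$. Then the resulting laws $\PP$ and $\PP'$ satisfy, for every event $B$,
\begin{equation}\label{eq:pinsker}
|\PP(B)-\PP'(B)|^2\le\frac12 D_{\mathrm{KL}}(\PP\,\|\,\PP')=\frac14\,\EE_{\PP}\sum_{t=1}^T(\mu_t-\mu_t')^2 .
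\end{equation}

\subsection{Lower Bound}

For the lower bounds, rewards are Gaussian with variance $1$.

\begin{definition}
The class $\cM$ is \emph{$\rho$-localized} if $|v_M-v_{M'}|\le\rho$ for all $M,M'\in\cM$.
\end{definition}

\begin{restatable}{theorem}{thmlb}\label{thm:lb}
Let $C\ge1$ be an integer and $0<\eps\le\frac1{3C\sqrt T}$. Suppose that $\cM$ is $\rho$-localized and that $\Delta:=\dec_\eps(\cM)>\eps$. Put $\hrho:=\min(\rho,\Delta+1-\gamma)$. Then for every algorithm there is $M\in\cM$ with
\[
\PP^M\Big[\frac1T\Reg(T)\ge\Delta-\frac{\hrho}{C}-4\eps\Big]\ge\frac1{3C}.
\]
\end{restatable}

\begin{remark}
Theorem~1 of \citet{GR} has the same probability and the threshold $\Delta-3\hrho/C$. It assumes in addition that $C\ge2$, $\eps\ge4/T$ and $\min(\rho,\Delta)\ge6C^2\eps$. These hypotheses give $4\eps\le2\hrho/C$, so their theorem follows from Theorem~\ref{thm:lb}.
\end{remark}

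Changing one step of the proof trades localization for a logarithm. This variant is not needed for either theorem.

\begin{proposition}\label{prop:noloc}
Let $\cM$ be any class, let $0<\eps<\Delta:=\dec_\eps(\cM)$, and put $K:=1+\lceil\log_2(1/\eps)\rceil$. If $\eps\le\frac1{4K\sqrt T}$, then for every algorithm there is $M\in\cM$ with $\PP^M\big[\frac1T\Reg(T)\ge\Delta-5\eps\big]\ge\frac1{4K}$.
\end{proposition}

\subsection{Upper Bound}

We keep the three assumptions of \citet{GR}, except that the oracle no longer has to predict from the convex hull of a confidence set.

\begin{assumption}[Online Estimation Oracle]\label{as:oracle}
Before each round $t$, an oracle computes a model $\hM_t$ from the history. With probability at least $1-\delta$, the functions $\hf_t:=f_{\hM_t}$ satisfy
\[
\sum_{t=1}^Tp_t\big((f_{M^*}-\hf_t)^2\big)\le\Est,
\]
where $\Est=\Est(T,\delta)$ is known.
\end{assumption}

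\begin{assumption}[Regularity]\label{as:reg}
For some $C_0>1$ and $c\in[0,1]$, the function $\Delta_\eps:=C_0\eps^c$ is an upper bound on $\dec_\eps(\cM)$.
\end{assumption}

\begin{assumption}[Continuity]\label{as:cont}
For each model $\hM$ that the oracle can return, there are distributions $p=p(\eps,\hM)$, $\eps\ge0$, such that $p(f_{\hM})$ is continuous in $\eps$ and
\[
\gamma v_M-p(f_M)\le\Delta_\eps\qquad\text{for all }M\in\cB_{p,\eps}(\hM).
\]
\end{assumption}

It is enough to have these distributions for $\eps\le1$, since $p(1,\hM)$ also serves for every larger radius. The upper bound concerns the regret with each round averaged over the draw of the action,
\[
\bReg(T):=\sum_{t=1}^T\big(\gamma v_{M^*}-p_t(f_{M^*})\big).
\]
We take $0<\Est\le T$. If $\Est>T$, the bound below exceeds $T$. If $\Est=0$, it is attained by always playing $p(0,\hM_t)$.

\begin{restatable}{theorem}{thmub}\label{thm:ub}
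Under Assumptions~\ref{as:oracle}--\ref{as:cont}, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\bReg(T)\le5\sqrt{\log(eT)}\;T\,\Delta_{\sqrt{\Est/T}}+\sqrt{T\,\Est}.
\]
\end{restatable}

\begin{algorithm}[t]
\caption{Estimation-to-decisions with a falling target}\label{alg}
\textbf{parameters:} $\beps:=\sqrt{\Est/T}$, \quad $b:=2\Delta_{\beps}/\beps$, \quad $\eta:=\sqrt{\log(eT)}\,\Delta_{\beps}/\Est$.
\begin{algorithmic}[0]
\For{$t=1,\dots,T$}
\State Obtain $\hM_t$ from the oracle, and define $U_t(\eps):=\EE_{\pi\sim p(\eps,\hM_t)}\hf_t(\pi)+b\eps$.
\If{$t=1$}
\State Set $\eps_1:=\sqrt{\Est}$ and $y_1:=U_1(\eps_1)$.
\Else
\State Let $\eps_t$ be the least $\eps\ge\beps$ with $U_t(\eps)\ge y_{t-1}-\eta\eps^2$, and set $y_t:=y_{t-1}-\eta\eps_t^2$.
\EndIf
\State Play $\pi_t\sim p_t:=p(\eps_t,\hM_t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
Theorem~3 of \citet{GR} gives this guarantee, for their algorithm, with $500\log T$ in place of $5\sqrt{\log(eT)}$. The latter factor is smaller for all $T\ge2$. Three points matter when comparing the statements.
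\begin{enumerate}
\item Their printed bound omits the factor $T$ in the first term. The factor is present in their derivation until its final inequality.
\item Their continuity assumption is printed without $\gamma$ but used with it. Since $\gamma v_M\le v_M$, Assumption~\ref{as:cont} covers both readings.
\item Their statement is written with $\Reg$, while their proof bounds $\bReg$, which is how \citet{FGH} define regret. The difference $\Reg(T)-\bReg(T)$ is a sum of $T$ martingale differences, each confined to an interval of length $1$. By the Azuma--Hoeffding inequality, it exceeds $\sqrt{T\log(1/\delta')/2}$ with probability at most $\delta'$.
\end{enumerate}
\end{remark}

\section{Technical Overview of the Lower Bound (Theorem~\ref{thm:lb})}\label{sec:lbover}

Run the algorithm on a reference model $\hM$ that nearly attains the DEC. Let $q$ be the empirical distribution of its actions, and let $X:=q(f_{\hM})$. Applied to the mean of $q$, the DEC returns a model $M$ that is hard to tell from $\hM$ and satisfies $\gamma v_M-\EE X\ge\Delta-O(\eps)$. Two problems remain.

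First, we need a statement about $X$ and not about its mean. We therefore condition on an event on which $X$ is nearly constant, and apply the DEC to the conditional mean of $q$.

Second, the model returned might be $\hM$ itself, which need not lie in $\cM$. To prevent this, we cut the run when it is about to become too costly for $\hM$, and fill the remaining fraction $\theta$ of $q$ with the best action of $\hM$. After the cut, the real algorithm earns at most $v_M$ per round. Up to $O(\eps)$, its average $\gamma$-regret under $M$ is therefore at least
\[
\Big(1-\frac\theta\gamma\Big)(\gamma v_M-X)+\frac\theta\gamma\,(\gamma v_{\hM}-X).
\]
The DEC makes the first bracket at least about $\Delta$. If there was a cut, the stopping rule does the same for the second bracket. The weights lie in $[0,1]$ and sum to one, so no constant factor is lost.

\section{Technical Overview of the Upper Bound (Theorem~\ref{thm:ub})}\label{sec:ubover}

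Let $y^*:=\gamma v_{M^*}$ be the unknown benchmark. The number $U_t(\eps)$ in Algorithm~\ref{alg} is at least $y^*$ unless the squared estimation error in round $t$ exceeds $\eps^2$. If $y^*$ were known, one could increase $\eps$ until $U_t(\eps)$ just reaches $y^*$, and charge $\eps^2$ to the oracle. This is the idea behind the simplified Algorithm~2 of \citet{GR}. Their epochs are there to search for $y^*$.

We replace the search by a target $y_t$ that starts above $y^*$ and falls by $\eta\eps_t^2$ in round $t$. Once the target is below $y^*$, every radius above the minimum $\beps$ can be charged to the oracle, so the target never gets far below $y^*$. The radii used earlier cannot be charged in this way, but they pay for themselves. A drop of $\eta\eps_t^2$ in round $t$ means that all $t-1$ previous targets were higher by that amount. The net cost of round $t$ is thus
\[
b\eps_t-\eta(t-1)\eps_t^2\le\frac{b^2}{4\eta(t-1)},
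\]
whatever the value of $\eps_t$, and these costs form a harmonic series.

\section{Comparison to Earlier Work on the DEC}\label{sec:rw}

\paragraph{The proofs of Glasgow and Rakhlin.}
These are the closest earlier arguments, and the only ones we know for $\gamma<1$. In the lower bound, three ideas are theirs: switching to the best reference action at a stopping time, pigeonholing the reference reward, and bringing in localization by testing the DEC on a point mass. They let the pigeonhole principle choose the stopping level. This calls for a family of stopped algorithms and two separate regret estimates (their Claims~5 and~6), the second of which splits into further cases. We fix the stopping level and let the pigeonhole principle choose an event to condition on. Inequality~\eqref{eq:convex} then replaces both estimates. The price is a truncation in the change of measure.

In the upper bound, we take from their Lemma~1 the use of continuity to match the radius to a target. The update of the target and its analysis are new to our knowledge. They remove the confidence sets, the epochs, and the epoch-merging argument. We do not revisit their warm-up theorem, computational corollaries or examples.

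\paragraph{Other lower bounds.}
\citet{FGH} prove a regret lower bound for $\gamma=1$ that loses a logarithmic factor. \citet{CFHQRX} derive DEC lower bounds from an interactive Fano method and a quantile version of the DEC, and \citet{BZOS} develop that method for minimax quantiles. The regret bounds of \citet{FGH} and \citet{CFHQRX} lose at least a constant factor, so they do not give Theorem~\ref{thm:lb}. Some of our devices have precedents in those two papers, where the distribution given to the DEC is modified by conditioning on a set of actions or by mixing in the best reference action. We use such a mixture in Proposition~\ref{prop:noloc}. Truncating a change of measure is also a familiar device; compare the simulator argument of \citet{SJR}.

\paragraph{Other upper bounds.}
The reduction to online estimation is due to \citet{FR} and \citet{FKQR}. For $\gamma=1$, an overhead of $\sqrt{\log T}$ already arises in \citet{CFHQRX}, from a comparison of the offset and constrained coefficients. Our radius is chosen against the updated target and not the old one, in the manner of implicit online updates \citep{KB}.

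\section{Proof of Theorem~\ref{thm:lb} and Proposition~\ref{prop:noloc}}\label{sec:lb}

\thmlb*

\begin{proof}
Let $D:=\Delta-\eps>0$, and choose $\hM$ with $\dec_\eps(\cM,\hM)>D$. Write $\hf,\hv,\hpi$ for $f_{\hM},v_{\hM},\pi_{\hM}$. Let $\hP$ and $\hE$ refer to running the algorithm with rewards $N(\hf(\pi_t),1)$.

For every $p$, some $M\in\cB_{p,\eps}(\hM)$ has $\gamma v_M-p(f_M)>D$, and $|p(f_M)-p(\hf)|\le\eps$ by Jensen's inequality. If $p(\hf)\ge\gamma\hv-D$, this model cannot be $\hM$. Thus
\begin{equation}\label{eq:witness}
p(\hf)\ge\gamma\hv-D\quad\Longrightarrow\quad
\exists M\in\cM:\ \ p\big((f_M-\hf)^2\big)\le\eps^2\ \text{ and }\ \gamma v_M-p(\hf)\ge D-\eps .
\end{equation}
Taking $p=\delta_{\hpi}$ and using localization, we get
\begin{equation}\label{eq:local}
\gamma v_M-(\hv-\rho)\ge D-\eps\qquad\text{for every }M\in\cM .
\end{equation}

\emph{Step 1: Stopping.}
Rescale time to $[0,1]$ by writing $\pi(u):=\pi_{\lceil uT\rceil}$, and define the random distributions
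\[
q_s:=\int_0^s\delta_{\pi(u)}\,du+(1-s)\,\delta_{\hpi},\qquad s\in[0,1].
\]
The function $s\mapsto q_s(\hf)$ is continuous and nonincreasing, and it starts at $\hv>\gamma\hv-D$. Let $\tau$ be the first $s$ at which it equals $\gamma\hv-D$, or $\tau:=1$ if there is none. Put
\[
q:=q_\tau,\qquad X:=q(\hf)\in[\gamma\hv-D,\ \hv].
\]

\emph{Step 2: Conditioning.}
The variable $\max(X,\hv-\rho)$ lies in $[\hv-\hrho,\hv]$. Hence, for some number $x$, the event
\[
A:=\{x\le\max(X,\hv-\rho)\le x+\hrho/C\}
\]
has $\hP(A)\ge1/C$. Apply \eqref{eq:witness} to $p:=\hE[q\mid A]$ to obtain $M\in\cM$, and let $d:=f_M-\hf$. Then $\gamma v_M-x\ge D-\eps$. Indeed, if $x\le\hv-\rho$ this follows from \eqref{eq:local}; otherwise $X\ge x$ on $A$, so $p(\hf)\ge x$. Therefore
\begin{equation}\label{eq:gap}
\gamma v_M-X\ge D-\eps-\hrho/C\qquad\text{on }A.
\end{equation}
Since $\hE[q(d^2)\mid A]=p(d^2)\le\eps^2$, Markov's inequality shows that
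\[
B:=A\cap\{q(d^2)\le4\eps^2\}\qquad\text{has}\qquad\hP(B)\ge\frac3{4C}.
\]

\emph{Step 3: On $B$, the regret under $M$ is large.}
Let $\theta:=1-\tau$. On $B$ we have $q(|d|)\le2\eps$, so $\int_0^\tau f_M(\pi(u))\,du\le X-\theta\hv+2\eps$. Also $\int_\tau^1f_M(\pi(u))\,du\le\theta v_M$. The regret with respect to $M$ therefore satisfies
\begin{equation}\label{eq:convex}
\frac1T\Reg(T)+2\eps\ \ge\ \gamma v_M-X+\theta\hv-\theta v_M
\ =\ \Big(1-\frac\theta\gamma\Big)(\gamma v_M-X)+\frac\theta\gamma\,(\gamma\hv-X).
\end{equation}
If $\theta>0$, then $\gamma\hv-X=D$, and $\theta\hv\le X<\gamma\hv$ gives $\theta<\gamma$. So the right side of \eqref{eq:convex} is always a convex combination of $\gamma v_M-X$ and $D$. By \eqref{eq:gap},
\[
\frac1T\Reg(T)\ge D-3\eps-\frac{\hrho}C=\Delta-\frac{\hrho}C-4\eps\qquad\text{on }B.
\]

\emph{Step 4: Change of measure.}
Let $\QQ$ be the law of the interaction when $r_t$ is Gaussian with variance $1$, with mean $f_M(\pi_t)$ if $\sum_{j\le t}d(\pi_j)^2\le4\eps^2T$, and with mean $\hf(\pi_t)$ otherwise. On every history, the squared differences between the means under $\QQ$ and $\hP$ sum to at most $4\eps^2T$. By \eqref{eq:pinsker}, $\QQ(B)\ge\hP(B)-\eps\sqrt T$.

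For $k=1,\dots,T$, the event $B_k:=B\cap\{\lceil\tau T\rceil=k\}$ is determined by $\pi_1,\dots,\pi_k$. On this event $\sum_{j<k}d(\pi_j)^2\le Tq(d^2)\le4\eps^2T$, so $\QQ$ and $\PP^M$ use the same means for $r_1,\dots,r_{k-1}$. The two densities of $(\pi_1,r_1,\dots,r_{k-1},\pi_k)$ thus agree on $B_k$, and $\QQ(B_k)=\PP^M(B_k)$. Summing over $k$ gives
\[
\PP^M(B)=\QQ(B)\ge\hP(B)-\eps\sqrt T\ge\frac3{4C}-\frac1{3C}\ge\frac1{3C}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noloc}]
We keep \eqref{eq:witness} and Step~1, and change Step~2. The variable $G:=\hv-X$ lies in $[0,1]$, which is covered by the intervals $(2^{-k},2^{1-k}]$ for $1\le k<K$ together with $[0,\eps]$. Let $A$ be the event that $G$ lies in the most likely of these $K$ intervals. Then $\hP(A)\ge1/K$, and $\frac12\hE[G\mid A]\le G+\eps$ on $A$.

Apply \eqref{eq:witness} to $p:=\frac12\hE[q\mid A]+\frac12\delta_{\hpi}$ to obtain $M\in\cM$, and define $d$ and $B$ as before. On $A$ we have $p(\hf)=\hv-\frac12\hE[G\mid A]\ge X-\eps$, so $\gamma v_M-X\ge D-2\eps$. Moreover $\hE[q(d^2)\mid A]\le2\eps^2$, so $\hP(B)\ge\frac1{2K}$. Step~3 now gives $\frac1T\Reg(T)\ge\Delta-5\eps$ on $B$, and Step~4 gives $\PP^M(B)\ge\frac1{2K}-\eps\sqrt T\ge\frac1{4K}$.
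\end{proof}

\section{Proof of Theorem~\ref{thm:ub}}\label{sec:ub}

\thmub*

\begin{proof}
Write $y^*:=\gamma v_{M^*}$, $L:=\log(eT)$ and $e_t:=p_t\big((f_{M^*}-\hf_t)^2\big)$. We work on the event $\sum_te_t\le\Est$, which has probability at least $1-\delta$.

The function $U_t(\eps)+\eta\eps^2$ is continuous and tends to infinity with $\eps$. So $\eps_t$ is well defined, and
\begin{equation}\label{eq:target}
y_t\le U_t(\eps_t)=p_t(\hf_t)+b\eps_t,\qquad\text{with equality if $t=1$ or $\eps_t>\beps$.}
\end{equation}
Since $c\le1$, $\beps\le1$ and $\eps_t\ge\beps$, both $\eps_t$ and $\Delta_{\eps_t}$ are at most $(\Delta_{\beps}/\beps)\,\eps_t=b\eps_t/2$. Assumption~\ref{as:cont} and Jensen's inequality therefore give
\begin{equation}\label{eq:optimism}
e_t\le\eps_t^2\quad\Longrightarrow\quad
y^*\le p_t(f_{M^*})+\Delta_{\eps_t}\le p_t(\hf_t)+\eps_t+\Delta_{\eps_t}\le U_t(\eps_t).
\end{equation}

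\emph{Step 1: The target does not fall far below $y^*$.}
We have $e_1\le\Est=\eps_1^2$, so $y_1\ge y^*$ by \eqref{eq:optimism}. Let $s$ be the last round with $y_s\ge y^*$. If $t>s$ and $\eps_t>\beps$, then $U_t(\eps_t)=y_t<y^*$, and \eqref{eq:optimism} forces $\eps_t^2<e_t$. Hence $\eps_t^2\le\beps^2+e_t$ for all $t>s$, and
\[
y_T=y_s-\eta\sum_{t>s}\eps_t^2\ge y^*-\eta\,(T\beps^2+\Est)=y^*-2\eta\,\Est .
\]

\emph{Step 2: Summing the regret.}
Since $y_t=y_T+\eta\sum_{j>t}\eps_j^2$, we have $\sum_ty_t=Ty_T+\eta\sum_t(t-1)\eps_t^2$. By \eqref{eq:target} and Step~1,
\begin{align*}
\sum_{t=1}^T\big(y^*-p_t(\hf_t)\big)
&\le T(y^*-y_T)+\sum_{t=1}^T\big(b\eps_t-\eta(t-1)\eps_t^2\big)\\
&\le2\eta T\,\Est+b\sqrt{\Est}+\sum_{t=2}^T\frac{b^2}{4\eta(t-1)}\\
&\le\big(2T\sqrt L+2\sqrt T+T\sqrt L\big)\Delta_{\beps}\ \le\ 5\sqrt L\,T\Delta_{\beps}.
\end{align*}
The second line maximizes each quadratic with $t\ge2$ over $\eps_t$. The third substitutes the values of $b$ and $\eta$ and uses $\sum_{t=2}^T\frac1{t-1}\le L$. Finally, replacing $\hf_t$ by $f_{M^*}$ on the left adds at most $\sum_t\sqrt{e_t}\le\sqrt{T\,\Est}$, by the Cauchy--Schwarz inequality.
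\end{proof}

\end{document}
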